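\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs,amsthm,amsfonts,amsmath,xspace,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\tilO}{\widetilde{O}}
\newcommand{\tilOm}{\widetilde{\Omega}}
\newcommand{\calA}{\mathcal{A}}
\DeclareMathOperator{\hop}{hop}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Speeding Up Broadcast CONGEST Algorithms\\ in a Hybrid Network Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
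In the hybrid model of Augustine, Hinnenthal, Kuhn, Scheideler and Schneider, nodes have unlimited bandwidth along the edges of a connected $n$-node graph, and each node can also exchange $O(\log n)$ short messages per round with arbitrary nodes. These authors showed that Bellman--Ford then becomes quadratically faster. We ask whether \emph{every} distributed algorithm with short messages becomes faster, and by how much.

For every fixed $0<\tau\le 3/2$, we show that every $n^\tau$-round broadcast \CONGEST algorithm can be simulated deterministically, on every connected graph, in $\tilO(n^{\psi(\tau)})$ rounds,\footnote{The notations $\tilO(\cdot)$ and $\tilOm(\cdot)$ suppress $\polylog n$ factors, which may depend on the constants $\tau$ and $d$.} where
\[
\psi(\tau)=\tau-\max_{d=1,2,\dots}\frac{2(d\tau-1)}{d^2+3d-2}<\tau .
\]
For example, $n$ rounds become $\tilO(n^{3/4})$. On $d$-dimensional grids, and on all graphs of constant dimension $d$, any $T$ rounds become $\tilO(T^{(d+1)/(d+2)})$. Both bounds extend to unicast \CONGEST on graphs of polylogarithmic arboricity.

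A quadratic speedup is impossible in general. For $\log^4 n\le T\le n^{3/2}$ we prove an unconditional and tight lower bound of $\tilOm(T^{2/3})$ on a path, using an algorithm with exponentially long inputs. In the random oracle model with polynomially many queries, we prove that all the exponents $\psi(\tau)$ and $(d+1)/(d+2)$ are optimal, already for bounded degree and inputs of $\tilO(T)$ bits per node.
\end{abstract}

\section{Introduction}

A hybrid network combines fast links between nearby devices with a slow service that connects any two devices, such as a cellular network. Augustine et al.~\cite{AHK20} proposed a model for such networks and showed that even a very slow global service can reduce running times substantially.

In several basic cases, the new running time is the square root of the old one. Bellman--Ford needs $\mathsf{SPD}$ rounds, where $\mathsf{SPD}$ is the shortest path diameter, and its hybrid version needs $\tilO(\sqrt{\mathsf{SPD}})$~\cite{AHK20}. Broadcasting one token from every node drops from $O(n)$ to $\tilO(\sqrt n)$ rounds~\cite{AHK20}. Exact all-pairs shortest paths drops from $\tilO(n)$~\cite{BN19} to $\tilO(\sqrt n)$~\cite{KS20}. The first example is the most surprising. Bellman--Ford is slow because each round waits for the previous one, and additional bandwidth does not obviously help with that.

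The construction in \cite{AHK20} relies on shortest path trees, and on the fact that a node may discard all labels but the smallest. This paper asks what remains without such structure. Can a hybrid network accelerate an \emph{arbitrary} algorithm with short messages, and is the square root a general law? We show that a polynomial speedup is always available for broadcast algorithms with polynomial running time, and that the square root is not. Section~\ref{sec:model} describes the model, Section~\ref{sec:contrib} the results, and Section~\ref{sec:related} earlier work.

\subsection{Hybrid Communication Model}\label{sec:model}

We use the model of \cite{AHK20} with local capacity $\lambda=\infty$ and global capacity $\gamma=O(\log n)$. The network is a connected undirected graph $G=(V,E)$. Its nodes have identifiers $1,\dots,n$ and know $n$, which we assume to be sufficiently large. In a synchronous round, neighbors can exchange \emph{local} messages of any length. In addition, each node can send and receive $O(\log n)$ \emph{global} messages of $O(\log n)$ bits, to and from arbitrary nodes. Local computation is free.

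If too many global messages are addressed to one node, an adversary decides which ones arrive. Our simulation never overloads a node. In lower bounds we let the adversary prefer senders with small identifiers. We fix an integer $c_0$ such that the global messages that one node sends, or receives, in one round can be encoded in $c_0\log^2 n$ bits.

The algorithms that we accelerate use only the edges of $G$. In \CONGEST, a node sends one $O(\log n)$-bit message per round over each incident edge. In \emph{broadcast} \CONGEST, it sends the same message over all of them. We call algorithms of the second kind \emph{broadcast algorithms}. Their inputs, memories and outputs may have any size.

\subsection{Contributions}\label{sec:contrib}

We study the number of hybrid rounds needed to reproduce the outputs of a worst-case $T$-round broadcast algorithm. Local flooding solves every problem in $n$ rounds, and it turns out that nothing substantially better is possible once $T\ge n^{3/2}$. For $0<\tau\le3/2$ define
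\begin{equation}\label{eq:psi}
\psi(\tau):=\tau-\max_{d=1,2,\dots}\frac{2(d\tau-1)}{d^2+3d-2}.
\end{equation}
This function is piecewise linear with infinitely many pieces, and $2\tau/3\le\psi(\tau)\le\tau-\tau^2/8$ (Appendix~\ref{apx:psi}). Table~\ref{tab:results} lists our bounds.

\begin{table}[h]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Graphs & Broadcast \CONGEST & Hybrid & Matching lower bound\\
\midrule
paths & $T$ & $\tilO(T^{2/3})$ & unconditional$^\dagger$\\
dimension $d$ & $T$ & $\tilO(T^{(d+1)/(d+2)})$ & random oracle$^\ddagger$\\
all & $n^\tau$, $0<\tau\le 3/2$ & $\tilO(n^{\psi(\tau)})$ & random oracle$^\ddagger$\\
 & e.g.\ $n$ & $\tilO(n^{3/4})$ & \\
 & e.g.\ $\sqrt n$ & $\tilO(n^{8/19})$ & \\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.85\textwidth}{\footnotesize
$\dagger$ For $\log^4n\le T\le n^{3/2}$, with exponentially long inputs.\\
$\ddagger$ For polynomially many queries. In dimension $d$, for $T=\lfloor n^\tau\rfloor$ with $0<\tau\le (d+2)/(d^2+d)$.}
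\caption{Rounds needed to simulate an arbitrary broadcast algorithm, for constant $d$ and $\tau$.}
\label{tab:results}
\end{table}

\paragraph{A General Speedup.}
Theorem~\ref{thm:general} turns $n^\tau$ rounds into $\tilO(n^{\psi(\tau)})$ rounds on every connected graph. Theorem~\ref{thm:dim} gives the bound for graphs of constant dimension. The simulation is deterministic, treats the algorithm as a black box, and has polynomial computational overhead.

It applies equally to computations that look sequential. For instance, greedy coloring in the order of the identifiers and exact core decomposition~\cite{MPM13} have $O(n)$-round broadcast algorithms. They therefore take $\tilO(n^{3/4})$ hybrid rounds, however dense the graph is. Unicast algorithms enjoy the same speedups on graphs of polylogarithmic arboricity (Corollary~\ref{cor:unicast}), but not on all graphs (Remark~\ref{rem:dense}).

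\paragraph{Lower Bounds.}
Theorem~\ref{thm:path} shows that the correct exponent on a path is $2/3$. The information bottleneck argument of \cite{AHK20} cannot exceed $\tilO(\sqrt T)$ here, since the algorithm sends only $\tilO(T)$ bits across any edge. Our proof instead charges for the \emph{delay} of collecting many global messages at one node, and shows that this delay must be paid many times. Theorem~\ref{thm:oracle} matches all our exponents in the random oracle model. Thus no simulation that makes polynomially many black-box calls to the algorithm can improve them.

\paragraph{Limits of the Results.}
The lower bounds concern algorithms built for the purpose, and particular problems can be much easier. For general graphs and $T=n^\tau$, we leave open whether a simulation that is not restricted to polynomially many black-box calls can beat $n^{\psi(\tau)}$. Our unconditional lower bound there is $\tilOm(T^{2/3})$. Finally, the simulation copies inputs over local edges, and so it uses $\lambda=\infty$. Remark~\ref{rem:lambda} shows that no fixed polynomial local capacity suffices for all algorithms.

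\subsection{Related Work}\label{sec:related}

Several general tools are known for the hybrid model. All nodes can learn $k$ tokens in $\tilO(\sqrt k)$ rounds, and hence the whole graph in $\tilO(\sqrt{|E|})$ rounds \cite{AHK20,AG21,CHLS24}. There are simulations of the congested clique on a skeleton graph~\cite{KS20}, of oracles that exploit high degrees~\cite{CLP21}, and of aggregation-based models~\cite{AG21,CHLS24}. Chang et al.~\cite{CHLS24} run $k$ independent algorithms on a skeleton with slowdown $\tilO(\sqrt k)$. In these simulations, each simulated round costs at least one hybrid round. We know of no earlier result in the model that compresses the dependent rounds of an arbitrary algorithm. We borrow the idea of pooling the global bandwidth of nearby \emph{helpers} from \cite{KS20}. That ball volumes govern this bandwidth is a main theme of \cite{CHLS24}.

Hiding latency by redundant computation on overlapping regions is classical. The closest work we know is that of Andrews, Leighton, Metaxas and Zhang~\cite{ALMZ99} on emulation over slow links, and the blocking covers of Leiserson, Rao and Toledo~\cite{LRT97} for linear relaxation. Our simulation on a path is an instance of this idea. The new step is to handle arbitrary graphs by using different scales in different places. For this we also use ball growing~\cite{Awe85}, executed through network decompositions as in \cite{GKM17,RG20}.

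The hybrid lower bounds in \cite{AHK20,KS20,AG21,KS22,CHLS24} rest on the amount of information that has to travel far. Our bound on paths uses round--communication trade-offs for pointer chasing \cite{NW93,Yeh20,MYZ24}, which were applied to \CONGEST in \cite{NDP11}. Describing a node by a table of its responses is familiar from counting arguments for the congested clique~\cite{KoS18}.

Chung, Ho and Sun~\cite{CHS20} proved random oracle lower bounds for massively parallel computation. Like them, we adapt the compression arguments developed for pebbling~\cite{DKW11,AS15}. The geometric obstacle on grids goes back to I/O lower bounds~\cite{HK81,KSS87}. In our setting, the information available to a node depends on how long it has waited, so all time scales have to be treated together.

\section{Overview}

This section explains the ideas and states the theorems. The proofs follow in Sections~\ref{sec:sim} and~\ref{sec:lower}.

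\subsection{Preliminaries and Problem Definitions}

We write $\hop(u,v)$ for the hop distance in $G$, and $B(v,\rho)$ for the set of nodes within $\rho$ hops of $v$. The \emph{weak diameter} of a set is the largest hop distance in $G$ between two of its nodes. A graph has \emph{dimension at most $d$} if, for all $R\ge\rho\ge1$, every ball of radius $R$ is covered by $O((R/\rho)^d)$ balls of radius $\rho$. Here $d$ and the hidden constant are fixed and known to the nodes. Examples are $d$-dimensional grids and tori. Logarithms have base two.

Let $\calA$ be a broadcast algorithm with a known running time $T$. The input of a node includes its list of neighbors and its random bits. The message $m(v,i)$ of node $v$ in round $i$ is then a function of its input and of its neighbors' earlier messages. A hybrid algorithm \emph{simulates} $\calA$ if, on the same inputs, every node produces the output it would produce in $\calA$. We use the following form of causality.

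\begin{fact}\label{fct:causal}
Let $Y\subseteq V$ and $x\notin Y$, and let $W$ be the component of $x$ in $G-Y$. Then $m(x,i)$ can be computed from the inputs of $W$ and the messages $m(y,i')$ where $y\in Y$ is adjacent to $W$ and $i'\le i-\hop(x,y)$.
\end{fact}
\begin{proof}
By induction on $i'$, these data determine $m(v,i')$ for all $v\in W$ and $i'\le i-\hop(x,v)$. Indeed, that message depends only on the input of $v$ and on messages $m(u,i'')$ of neighbors with $i''\le i'-1\le i-\hop(x,u)$.
\end{proof}

We rely on two known results. The first is the network decomposition of Rozho\v{n} and Ghaffari, applied to a power of $G$.

\begin{fact}[\cite{RG20}]\label{fct:nd}
For every integer $R\ge1$, a deterministic algorithm using $\tilO(R)$ local rounds partitions $V$ into clusters of weak diameter $\tilO(R)$ and colors them with $O(\log n)$ colors, so that distinct clusters of one color are more than $R$ hops apart.
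\end{fact}

In \emph{$k$-step pointer chasing}, Alice holds $f:[N]\to[N]$ and Bob holds $g:[N]\to[N]$. Starting from $1$, they apply $f,g,f,g,\dots$ for $k$ steps in total, and must output the parity of the result.

\begin{fact}[{\cite[Theorem 1.2 and Corollary 1.3]{MYZ24}}]\label{fct:pc}
A public-coin protocol for $k$-step pointer chasing that has error at most $1/3$ and uses at most $k-1$ messages, the first from Alice, communicates $\Omega(N/k)$ bits.
\end{fact}

\subsection{Upper Bounds for Constant Dimension}

Suppose we want to simulate $\sigma$ rounds of $\calA$ per hybrid round on a path. A \emph{leader} that knows the inputs of a segment can simulate the segment, provided that it receives the two streams of messages entering it. This requires about $\sigma$ global messages per round, so the leader asks about $\sigma$ nearby helpers to receive them. Relaying them to the leader takes about $\sigma$ hybrid rounds, in which the simulation should advance by $\sigma^2$.

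This delay is harmless for nodes that lie about $\sigma^2$ hops inside the segment, because their messages do not yet depend on the late ones. With overlapping segments, every stream can be produced by a leader that has its sender deep inside. Learning the inputs takes $O(\sigma^2)$ rounds, so the total is $O(\sigma^2+T/\sigma)$. In dimension $d$ the same balance gives $\tilO(\sigma^{d+1}+T/\sigma)$.

\begin{theorem}\label{thm:dim}
On connected graphs of constant dimension at most $d$, every $T$-round broadcast algorithm can be simulated deterministically in $\tilO(T^{(d+1)/(d+2)})$ hybrid rounds.
\end{theorem}

\subsection{Upper Bounds for General Graphs}

If the helpers lie within $r$ hops of their leader, then the leader must simulate a cluster $C$ of radius about $\sigma r$. We can arrange that only a $1/(\sigma r)$ fraction of the nodes have their streams transmitted. The leader then needs $|C|/r$ helpers. In a general graph, no ball of radius $r$ in $C$ need be that large.

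Such a failure tells us that all these balls are smaller than $C$ by a factor $r$. Wherever it occurs, we try again with clusters of radius $r$ and helpers within $r/\sigma$ hops. Each further failure reduces the volume again. This cannot continue for long, because a ball in a connected graph has at least as many nodes as its radius. The maximizer in \eqref{eq:psi} determines how many scales are needed. To make different scales work together, we use nested separators and let streams produced at coarser scales run ahead of the others.

\begin{theorem}\label{thm:general}
Fix $0<\tau\le3/2$. On every connected $n$-node graph, every broadcast algorithm with $T=\tilO(n^\tau)$ rounds can be simulated deterministically in $\tilO(n^{\psi(\tau)})$ hybrid rounds.
\end{theorem}

\subsection{Lower Bounds for Paths}

Two nodes at distance $L$ can chase $L$-bit pointers at a cost of $2L$ \CONGEST rounds per step. Now consider a window of $\Delta$ hybrid rounds. On a path, a node is influenced by only $\tilO(\Delta^2)$ bits of the global traffic in this window. Alice can therefore send Bob the response of each of her nodes to \emph{every} value of those bits, and Bob can run the entire window without her. For $\Delta$ slightly below $\sqrt L$, these tables are much shorter than $2^L$, so Fact~\ref{fct:pc} limits the algorithm to about one pointer step per window.

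\begin{theorem}\label{thm:path}
Let $\log^4n\le T\le n^{3/2}$. There is a $T$-round broadcast algorithm on the $n$-node path, with inputs of $2^{O(T^{2/3})}$ bits and a single output bit, such that every hybrid algorithm computing this bit with probability at least $2/3$ on every input takes $\Omega(T^{2/3}/\log n)$ rounds.
\end{theorem}

\subsection{Lower Bounds with a Random Oracle}

In the random oracle model, all nodes can query one uniformly random function. We call a hybrid algorithm \emph{query-bounded} if it makes $n^{O(1)}$ queries in total. It is otherwise unrestricted, and may encode its messages in any way. When $\calA$ makes polynomially many queries, our simulation is query-bounded.

In the hard algorithm, each node repeatedly hashes its neighbors' last messages together with a private key. Suppose that a node computes a message far ahead of schedule. We follow a random chain of dependencies backwards from this message. The chain is unlikely to meet a message that was obtained over the global network. So it was probably computed within local reach of the node, which requires too many distant keys. The argument needs a graph whose volume grows fast enough at every scale. We build one whose dimension increases by one whenever the radius grows by a factor $\sigma$.

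\begin{theorem}\label{thm:oracle}
Let $T=\lfloor n^\tau\rfloor$ for a fixed $\tau>0$. In the random oracle model there is a $T$-round broadcast algorithm, with at most $T$ queries and $\tilO(T)$ input bits per node, for which the following holds. Every query-bounded hybrid algorithm that simulates it with probability at least $1/2$, over uniform inputs, the oracle and its coins, needs
\begin{enumerate}
\item[(i)] $\Omega(n^{\psi(\tau)}/\log^2n)$ rounds on some connected graph of bounded degree with at most $n$ nodes, if $\tau\le3/2$;
\item[(ii)] $\Omega(T^{(d+1)/(d+2)}/\log^2n)$ rounds on the $d$-dimensional torus with $n$ nodes, if $d\ge1$ is a fixed integer and $\tau\le(d+2)/(d^2+d)$.
\end{enumerate}
\end{theorem}

\section{Simulating Broadcast Algorithms}\label{sec:sim}

Algorithm~\ref{alg:main} has three integer parameters: the speedup $\sigma\ge2$, the smallest helper radius $r\ge2$, and a constant number of levels $j\ge1$. We put $\ell_0:=1$ and $\ell_a:=r\sigma^a$ for $1\le a\le j$. We analyze the subroutines in order, and then choose the parameters.

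\begin{algorithm}[H]
\caption{\texttt{Simulate}$(\sigma,r,j)$}\label{alg:main}
\begin{algorithmic}
\State \texttt{Build-Separators} \Comment{\textit{sparse sets $X_1\supseteq\dots\supseteq X_j$, Lemma~\ref{lem:sep}}}
\State \texttt{Select-Producers} \Comment{\textit{decide which leader computes which stream}}
\State \texttt{Stream-Blocks} \Comment{\textit{advance $\sigma$ rounds of $\calA$ in $\tilO(1)$ rounds}}
\State flood all knowledge over local edges for $\tilO(r\sigma^j)$ rounds and compute the outputs
\end{algorithmic}
\end{algorithm}

\subsection{Nested Separators}

Property (b) below says that $X_a$ is sparse in every cluster, not only on average. Since the sets are nested, a coarse separator is also sparse at all finer scales.

\begin{lemma}\label{lem:sep}
In $\tilO(\ell_j)$ local rounds one can compute sets $V=X_0\supseteq X_1\supseteq\dots\supseteq X_j$ such that, for known integers $\delta_a=\tilO(\ell_a)$,
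\begin{enumerate}
\item[(a)] every component of $G-X_a$ has weak diameter at most $\delta_a$;
\item[(b)] every $x\in X_a$ owns $\ell_a$ nodes of $B(x,\delta_a)$, and different nodes of $X_a$ own disjoint sets.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a=0$, let $\delta_0:=0$ and let every node own itself. For $a\ge1$ put
\[
q:=\ell_a/\ell_{a-1},\qquad \rho:=\lceil 2q\ln n\rceil,\qquad \delta_a:=(2\rho+2)(\delta_{a-1}+2).
\]
As $j$ is constant, $\delta_a=\tilO(\ell_a)$. Let $F$ be the graph on $X_{a-1}$ that joins nodes at most $\delta_{a-1}+2$ hops apart in $G$.

While $F$ has a remaining node, grow a ball around it in the remaining part of $F$, until the next layer has at most $1/q$ times as many nodes as the ball. Call the ball a \emph{cell}, add the next layer to $X_a$, and remove both. Every earlier step multiplies the size of the ball by more than $1+1/q$, so a cell has radius at most $\rho$ in $F$. Different cells are not adjacent in $F$.

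For (b), give each node of the layer $q$ nodes of the cell, using no node twice, and let it own everything that they own. These $\ell_a$ nodes are within $(2\rho+1)(\delta_{a-1}+2)+\delta_{a-1}\le\delta_a$ hops of it.

For (a), consider a path in $G-X_a$. By induction, consecutive nodes of $X_{a-1}$ on it are adjacent in $F$, so all of them lie in one cell. Hence a component of $G-X_a$ is either a component of $G-X_{a-1}$, or lies within $\delta_{a-1}+1$ hops of a single cell. In both cases its weak diameter is at most $\delta_a$.

Growing a ball reads and changes only nodes within $\delta_a$ hops of its center. We apply Fact~\ref{fct:nd} with $R=2\delta_a$ and process the colors in turn. Each cluster collects its $\delta_a$-neighborhood and grows balls from its remaining nodes one after another. Clusters of one color do not interfere, so level $a$ takes $\tilO(\delta_a)$ rounds.
\end{proof}

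\subsection{Selecting the Producers}

Let $r_1:=r$. For $a=1,\dots,j$ we define
\[
h_a:=5\sigma r_a,\qquad R_a:=h_a+2\delta_a+1,
\]
apply Fact~\ref{fct:nd} with $R=2R_a$, and enlarge every cluster by $R_a$ hops. The results are the \emph{clusters of level $a$}. Clusters of the same level and color are disjoint. Every node $x$ has a \emph{home cluster} $C_a(x)\supseteq B(x,R_a)$, obtained from the cluster that originally contained it. Let $r_{a+1}:=R_a\lceil\log n\rceil^{c}$, with a constant $c$ large enough that $r_{a+1}$ bounds the weak diameter of these clusters. Then $r_{a+1}\ge2r_a$ and $r_{a+1}=\tilO(r\sigma^a)$.

A cluster $C$ of level $a$ is \emph{active} if some $u\in C$ satisfies
\begin{equation}\label{eq:active}
|B(u,r_a)\cap C|\ \ge\ \sigma|C|/\ell_a .
\end{equation}
The smallest such $u$ is the \emph{leader} of $C$. In Algorithm~\ref{alg:select}, $U_a$ is the region that the levels above $a$ have left unfinished.

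\begin{algorithm}[H]
\caption{\texttt{Select-Producers}}\label{alg:select}
\begin{algorithmic}
\State $U_j\gets V$
\For{$a=j$ \textbf{down to} $1$}
\State $P_a\gets\{x\in X_a\cap U_a: C_a(x)\text{ is active}\}$ \Comment{\textit{$C_a(x)$ is the producer of $x$}}
\State $Q_a\gets (X_a\cap U_a)\setminus P_a$ \Comment{\textit{passed on to the next level}}
\State $U_{a-1}\gets$ union of the components of $G[U_a\setminus P_a]$ that meet $Q_a$
\EndFor
\end{algorithmic}
\end{algorithm}

The sets $P_a$ are disjoint, and we call their nodes \emph{published}. We write $P_{>a}:=P_{a+1}\cup\dots\cup P_j$.

\begin{lemma}\label{lem:zones}
Algorithm~\ref{alg:select} takes $\tilO(r\sigma^j)$ local rounds. For $1\le a\le j$,
\begin{enumerate}
\item[(a)] every node of $U_{a-1}$ is within $\delta_a+1$ hops of $Q_a$;
\item[(b)] every node outside $U_a$ that has a neighbor in $U_a$ belongs to $P_{>a}$;
\item[(c)] if $Q_1=\emptyset$, then every node of $X_a\cap U_a$ is published.
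\end{enumerate}
\end{lemma}

\begin{proof}
A node $y$ is in $U_{a-1}$ if and only if $G[U_a]$ has a path from $y$ to $Q_a$ whose only node in $X_a$ is its last one. By Lemma~\ref{lem:sep}(a), such a path stays within $\delta_a+1$ hops of $y$. This proves (a), and shows that each iteration needs only $O(r_{a+1})$ rounds.

Statement (b) is trivial for $a=j$. A node outside $U_{a-1}$ with a neighbor in $U_{a-1}$ is either in $P_a$ or outside $U_a$, so (b) follows by downward induction. Statement (c) follows by upward induction, because $Q_a\subseteq X_{a-1}\cap U_{a-1}$.
\end{proof}

The next lemma shows that each level of failure forces the balls to be smaller.

\begin{lemma}\label{lem:volume}
If $r<n\le r^{j+1}\sigma^{j(j-1)/2}$, then $Q_1=\emptyset$.
\end{lemma}

\begin{proof}
Let $n_{j+1}:=n$ and $n_a:=\sigma n_{a+1}/\ell_a$, so that $n_1=n/(r^j\sigma^{j(j-1)/2})\le r$. We claim that $|B(y,r_{a+1})|\le n_{a+1}$ for all $y\in U_a$ and $0\le a\le j$. This is trivial for $a=j$.

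Assume the claim for $a$, and let $y\in U_{a-1}$. Choose $x\in Q_a$ within $\delta_a+1$ hops of $y$, and let $C:=C_a(x)$. Then
\[
B(y,r_a)\subseteq B(x,R_a)\subseteq C\subseteq B(x,r_{a+1}).
\]
Since $x\in U_a$, we have $|C|\le n_{a+1}$. Since $C$ is not active, $|B(y,r_a)|<\sigma|C|/\ell_a\le n_a$. This proves the claim.

Every $y\in U_0$ therefore has $|B(y,r)|\le r$. This is impossible in a connected graph with more than $r$ nodes. Hence $U_0$, and with it $Q_1$, is empty.
\end{proof}

\subsection{Streaming the Messages}

In this subsection we assume $Q_1=\emptyset$. We first identify the streams that a producer needs.

\begin{lemma}\label{lem:depend}
For every $x\in P_a$ there is a set $D(x)\subseteq X_a\cap B(x,h_a+\delta_a+1)$ of published nodes such that
\begin{enumerate}
\item[(a)] each $y\in D(x)$ lies in $P_{>a}$ or satisfies $\hop(x,y)\ge h_a$;
\item[(b)] $m(x,i)$ can be computed from the inputs of $C_a(x)$ and the messages $m(y,i')$ with $y\in D(x)$ and $i'\le i-\hop(x,y)$.
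\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y:=P_{>a}\cup\{y\in X_a\cap U_a:\hop(x,y)\ge h_a\}$. Then $x\notin Y$. The separators are nested, so $Y\subseteq X_a$, and all nodes of $Y$ are published by Lemma~\ref{lem:zones}(c). Let $W$ be the component of $x$ in $G-Y$, and let $D(x)$ consist of the nodes of $Y$ adjacent to $W$. This gives (a).

By Lemma~\ref{lem:zones}(b), $W\subseteq U_a$. So every node of $W\cap X_a$ is fewer than $h_a$ hops from $x$. On a path in $W$ that starts at $x$, the part after the last node of $X_a$ lies in one component of $G-X_a$. Therefore $W\subseteq B(x,h_a+\delta_a)\subseteq C_a(x)$. This bounds the distance of $D(x)$ from $x$, and (b) follows from Fact~\ref{fct:causal}.
\end{proof}

The \emph{ports} of an active cluster $C$ of level $a$ are the nodes $x$ that it produces, together with the nodes of their sets $D(x)$. All ports belong to $X_a$. By the choice of $R_a$, the nodes that they own at level $a$ lie in $C$. Thus $C$ has at most $|C|/\ell_a$ ports.

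By \eqref{eq:active}, we can now assign to every port $y$ and every $p\in\{1,\dots,\sigma\}$ a \emph{helper} $(y,p)$ in $C$ within $r_a$ hops of the leader, with all helpers of $C$ distinct. In $\tilO(r\sigma^j)$ local rounds, each leader learns the inputs of its cluster, finds its ports and makes this assignment. In the same time, each helper $(y,p)$ learns the helpers $(y,p)$ of all other clusters with port $y$.

\emph{Block $b$} of a node $x$ consists of its messages in rounds $(b-1)\sigma+1,\dots,b\sigma$, where $1\le b\le\lceil T/\sigma\rceil$ and messages after round $T$ are empty. The simulation proceeds in \emph{ticks}. Steps that refer to a block outside this range are skipped.

\begin{algorithm}[H]
\caption{\texttt{Stream-Blocks}}\label{alg:stream}
\begin{algorithmic}
\For{tick $\theta=1-4r_j$ \textbf{to} $\lceil T/\sigma\rceil$}
\State every node sends its new knowledge to its neighbors \Comment{\textit{one local round}}
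\For{all $a$, all $x\in P_a$, \textbf{in parallel}}
\For{$p=1,\dots,\sigma$ \textbf{in parallel}} \Comment{\textit{global messages}}
\State helper $(x,p)$ of $C_a(x)$ sends message $p$ of block $\theta+3r_a$ of $x$ to all helpers $(x,p)$
\EndFor
\State the leader of $C_a(x)$ computes block $\theta+4r_a$ of $x$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sim}
If $Q_1=\emptyset$, then Algorithm~\ref{alg:main} simulates $\calA$ in $\tilO(r\sigma^j+T/\sigma)$ rounds.
\end{lemma}

\begin{proof}
\emph{Cost of a tick.} Call the level and color of a cluster its \emph{type}. There are $O(\log n)$ types. For each ordered pair of types we reserve one global round, in which producers of the first type send to clusters of the second. Clusters of one type are disjoint and contain their ports and helpers, and each port has one producer. So a node sends at most one message and receives at most one message in such a round. A tick takes $O(\log^2n)$ rounds, which gives the running time.

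\emph{All steps can be carried out.} We use induction on the ticks. Let $x\in P_a$. Its block $b$ is computed at the end of tick $b-4r_a$, so it reaches the helpers in time to be sent in tick $b-3r_a$. When the leader computes it, the leader knows every block of its ports that was sent in tick $b-5r_a$ or earlier. We check that this includes all messages required by Lemma~\ref{lem:depend}(b). Let $y\in D(x)$.
\begin{itemize}
\item If $y\in P_{a'}$ with $a'>a$, then only blocks $b'\le b$ of $y$ are required. They were sent by tick $b-3r_{a'}\le b-6r_a$.
\item Otherwise $\hop(x,y)\ge5\sigma r_a$, so only blocks $b'\le b-5r_a$ are required. Block $b'$ of any published node is sent before tick $b'$.
\end{itemize}

\emph{Outputs.} Since $U_j=V$, every node of $X_j$ is published. After the last tick, all its messages are known to a leader within $r_{j+1}$ hops. We flood for $r_{j+1}+\delta_j+2$ rounds. Then each node $v$ knows all inputs within $\delta_j+2$ hops, and all messages of the nodes of $X_j$ in that range. By Lemma~\ref{lem:sep}(a) and Fact~\ref{fct:causal} with $Y=X_j$, it can compute all messages of its neighbors, and hence its output.
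\end{proof}

Each use of Fact~\ref{fct:causal} evaluates the message function of $\calA$ at most $nT$ times. Thus the simulation makes only polynomially many black-box calls to $\calA$.

\subsection{Choosing the Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Take $j=1$ and $\sigma=\max\{2,\lceil T^{1/(d+2)}\rceil\}$. For every $r$ we have $r_2\le r\sigma\log^{c'}n$, with an absolute constant $c'$. So each cluster $C$ is covered by $O((\sigma\log^{c'}n)^d)$ balls of radius $r/2$. Choose $r=\tilO(\sigma^d)$ at least as large as this number. One of the balls then contains at least $|C|/r=\sigma|C|/\ell_1$ nodes of $C$, and each of these nodes satisfies \eqref{eq:active}. All clusters are active, so $Q_1=\emptyset$. Lemma~\ref{lem:sim} gives $\tilO(\sigma^{d+1}+T/\sigma)$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $t_0:=n^{\psi(\tau)}$ and $\sigma_0:=n^\tau/t_0$. By Lemma~\ref{lem:psi}, $t_0\le n$, and there is a constant $d\ge2$ with $t_0\ge\sigma_0^d$ and $n=t_0^d/\sigma_0^{(d^2+d-2)/2}$. Take $j=d-1$, $\sigma=\lceil\sigma_0\rceil$ and $r=\lceil t_0/\sigma_0^j\rceil$. Then $2\le r<n$, and
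\[
r^{j+1}\sigma^{j(j-1)/2}\ \ge\ t_0^{j+1}/\sigma_0^{j(j+3)/2}\ =\ n .
\]
By Lemmas~\ref{lem:volume} and~\ref{lem:sim}, the simulation takes $\tilO(r\sigma^j+T/\sigma)=\tilO(t_0)$ rounds.
\end{proof}

We end the section with algorithms that send different messages to different neighbors.

\begin{corollary}\label{cor:unicast}
Theorems~\ref{thm:dim} and~\ref{thm:general} hold for all \CONGEST algorithms if the arboricity of $G$ is at most a known bound $\alpha=\polylog n$.
\end{corollary}

\begin{proof}
An orientation with out-degree $O(\alpha)$ can be computed deterministically in $O(\log n)$ local rounds~\cite{BE10}. Let every node also learn the inputs of its neighbors. We define a broadcast algorithm on the square $G^2$. In phase $i$, which takes $O(\alpha)$ rounds, node $v$ broadcasts both round-$i$ messages on each of its outgoing edges, labeled by their endpoints.

To compute them, $v$ needs the earlier messages on edges incident to $B(v,1)$. Each of these was broadcast by a node of $B(v,2)$, so $v$ knows it. We now simulate this algorithm on $G^2$. A hybrid round on $G^2$ costs two on $G$, and $G^2$ has dimension at most $d$ whenever $G$ does.
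\end{proof}

\begin{remark}\label{rem:dense}
Some restriction on the density is necessary. Take $T$ layers of $T$ nodes, so that $n=T^2$, and join consecutive layers completely. In $2T$ rounds, a unicast algorithm can move $T^3$ uniform bits from the first layer to the last, which outputs them. After $t<T-1$ hybrid rounds, the outputs of the last layer are determined by the coins and by $c_0nt\log^2n$ bits of global traffic. Hence a simulation with constant success probability needs $t=\Omega(T/\log^2n)$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

In a $t$-round hybrid algorithm, \emph{step} $(u,\theta)$ is the computation of node $u$ after round $\theta$, where $0\le\theta\le t$. It determines what $u$ sends in round $\theta+1$. The \emph{cone} of $(u,\theta)$ is the set of steps $(y,\theta')$ with $\hop(u,y)\le\theta-\theta'$. Fix the coins. Then all steps of a cone are determined by the inputs of its nodes, the global messages delivered to its steps and, if there is an oracle, the answers to their queries. Both proofs use this observation.

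\subsection{Paths}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Number the positions on the path $0,\dots,n-1$, and let
\[
L:=\lfloor T^{2/3}/2\rfloor,\qquad k:=\lfloor T/(2L)\rfloor,\qquad N:=2^L,\qquad
\Delta:=\Big\lfloor \frac{\sqrt{L/(12c_0)}}{\log n}\Big\rfloor .
\]
The range of $T$ ensures $L<n$, $L=\omega(\log^2n)$ and $\Delta\ge1$. Node $0$ holds $f:[N]\to[N]$ and node $L$ holds $g:[N]\to[N]$. They chase the pointer for $k$ steps, and the node that takes the last step outputs the parity. Pipelining $L$ bits over $L$ edges takes fewer than $2L$ rounds, so this is a $T$-round broadcast algorithm.

Suppose a hybrid algorithm computes the output in $t<L/2$ rounds. We construct a protocol for Alice and Bob in which its coins are public. Alice is responsible for the nodes at positions at most $L/2$, and Bob for the others. No cone of one of Alice's nodes contains node $L$, and no cone of one of Bob's nodes contains node $0$. So a player who knows all global deliveries up to some round can compute the steps of his or her own nodes up to that round.

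Divide the rounds into windows of length $\Delta$. Suppose both players know all global deliveries before a window. Consider a node $v$ of Alice and a round of the window. What $v$ sends in this round is determined by data known to Alice, together with the deliveries to $B(v,\Delta)$ earlier in the window. Those deliveries have an encoding of length at most
\[
(2\Delta+1)\cdot\Delta\cdot c_0\log^2n\ \le\ L/4 .
\]
For each of her nodes and each round of the window, Alice sends a table listing the outgoing global messages for every possible encoding.

Bob now runs the window round by round. He looks up the global messages of Alice's nodes, computes those of his own, and applies the adversary's fixed rule to obtain the deliveries. He replies with all deliveries of this window and with his tables for the next one. The players continue in alternation. After at most $\lceil t/\Delta\rceil+2$ messages, both know the output.

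Each message has at most $c_0n\Delta\log^2n\cdot(2^{L/4}+1)+1\le2^{L/2}$ bits. If there were at most $k-1$ messages, the total would be at most $k2^{L/2}=o(N/k)$, contradicting Fact~\ref{fct:pc}. So $\lceil t/\Delta\rceil+2\ge k$. In all cases,
\[
t\ \ge\ \min\{L/2,\ (k-3)\Delta\}\ =\ \Omega(T^{2/3}/\log n).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:lambda}
If local edges carry only $\lambda\le n^c$ messages per round, for a constant $c\ge0$, some algorithms admit no speedup at all. Let $T\le n^{3/2}$, and let nodes $0$ and $1$ of a path chase pointers for $T$ steps with $N=\lceil n^{c+4}\rceil$. This takes $O(T)$ broadcast rounds. Let Alice simulate node $0$ and Bob all other nodes. A hybrid algorithm with $t\le T$ rounds gives a protocol with $O(t+1)$ messages and $\tilO(Tn^c)=o(N/T)$ bits. Fact~\ref{fct:pc} implies $t=\Omega(T)$.
\end{remark}

\subsection{The Random Oracle Model}

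Let $s:=\lceil\log^2n\rceil$, and let the oracle $H$ return $s$-bit strings. An \emph{item} is a pair $z=(v,i)$ with $v\in V$ and \emph{layer} $i\in\{1,\dots,M\}$. For $i>1$, its \emph{predecessors} are the items $(u,i-1)$ with $u\in B(v,1)$. Items of layer $1$ have none. The input of $v$ contains a uniform $s$-bit \emph{key} for each of its items. Define
\[
\chi(z):=\big(z,\ \text{the key of }z,\ \text{the labels of the predecessors of }z\big),
\]
and let the \emph{label} of $z$ be $H(\chi(z))$. In the algorithm \texttt{Hash-Layers}, each node computes and broadcasts its labels layer by layer, and outputs the last one. A layer takes $O(\log n)$ rounds, so $T$ rounds allow $M=\Theta(T/\log n)$ layers.

Fix a query-bounded hybrid algorithm with $t\le n$ rounds, and fix its coins. A step \emph{evaluates} $z$ if it queries $\chi(z)$. Let $\theta(z)$ be the first time at which any node evaluates $z$, or $\infty$ if none does. A cone \emph{imports} $z$ if it does not evaluate $z$, but evaluates an item of which $z$ is a predecessor. The first lemma bounds the number of recent labels and distant keys that a cone can use.

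\begin{lemma}\label{lem:compress}
With probability $1-o(1)$, the following hold for the cone of every step $(u,\theta)$.
\begin{enumerate}
\item[(a)] For every integer $0\le\Delta\le n$, it imports at most $4c_0\Delta|B(u,\Delta)|$ items $z$ with $\theta(z)\ge\theta-\Delta$.
\item[(b)] It evaluates at most $4c_0t|B(u,t)|$ items $(v,i)$ with $v\notin B(u,t)$.
\end{enumerate}
Moreover, with probability $1-o(1)$, every node $v$ with a correct output has $\theta((v,M))\le t$.
\end{lemma}

\begin{proof}
Choose the keys, the labels and an auxiliary oracle $H_0$ independently and uniformly. Obtain $H$ from $H_0$ by redefining the value at each $\chi(z)$ to be the label of $z$. The points $\chi(z)$ are distinct and depend only on keys and on labels of earlier layers. Hence $H$ is uniform and independent of the keys, as required.

\emph{(a)} Fix $u,\theta,\Delta$ and put $k:=4c_0\Delta|B(u,\Delta)|+1$. Suppose $Z$ is a set of $k$ imported items with $\theta(z)\ge\theta-\Delta$. The \emph{replay} consists of all steps of the network before time $\theta-\Delta$, followed by the remaining steps of the cone, ordered by time and identifier. No item of $Z$ is evaluated in the replay.

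We describe a decoder that is given $Z$, $H_0$, all keys, all labels outside $Z$, and a \emph{hint}. The hint contains the global deliveries to $B(u,\Delta)$ in the at most $\Delta$ rounds after time $\theta-\Delta$ and up to time $\theta$. For each $z\in Z$, it also contains the position in the replay of the first query that evaluates an item with predecessor $z$. This position exists because $z$ is imported.

The decoder runs the replay. When it reaches the position listed for $z$, it reads the label of $z$ from the query. It then answers the current query as follows. If the query does not name an item, it uses $H_0$. Suppose the query names an item $z'$.
\begin{itemize}
\item If $z'$ has a predecessor in $Z$ whose position has not been reached, then the query is not $\chi(z')$, and the decoder uses $H_0$.
\item Otherwise the decoder knows $\chi(z')$ and compares it with the query. If they differ, it uses $H_0$. If they agree, then $z'\notin Z$, and it returns the known label.
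\end{itemize}
All answers are correct, so the decoder recovers all labels of $Z$.

There are at most $n^{O(k)}\cdot2^{c_0s\Delta|B(u,\Delta)|}\le2^{sk/2}$ choices of $Z$ and the hint. For each fixed choice, the labels of $Z$ are independent of everything else given to the decoder, so it is right with probability at most $2^{-sk}$. Thus (a) fails for $u,\theta,\Delta$ with probability at most $2^{-s/2}$. A union bound over the polynomially many triples proves (a).

\emph{(b)} Let $Z$ be a set of $k:=4c_0t|B(u,t)|+1$ such items. Now the decoder is given $Z$, $H_0$, all labels and all keys outside $Z$, and it replays only the cone. It knows the inputs of all nodes of the cone. The hint contains all global deliveries to $B(u,t)$ and, for each $z\in Z$, the position of the first query $\chi(z)$ in the replay. Earlier queries that name $z$ are answered by $H_0$, and at that position the decoder reads the key of $z$. All other queries are answered by comparison as above. The decoder recovers $k$ independent keys, and the same count applies.

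Finally, if $(v,M)$ is never evaluated, then the execution equals the one in which $H$ is not redefined at $\chi((v,M))$. That execution is independent of the label of $(v,M)$, so $v$ outputs this label in it with probability at most $2^{-s}$.
\end{proof}

We next state what we need from the graph. A \emph{lazy walk} may stay at its current node instead of taking a hop.

\begin{definition}\label{def:spread}
A graph is \emph{$(\sigma,L)$-spreading}, with constant $K\ge1$, if there is a function $\Phi:[1,\infty)\to(0,\infty)$ such that
\begin{enumerate}
\item[(S1)] $|B(u,\rho)|\le K\Phi(\rho)$ for all nodes $u$ and all $\rho\ge1$;
\item[(S2)] $\Phi(\alpha\rho)\ge\alpha\Phi(\rho)$ for all $\alpha,\rho\ge1$, and $\Phi(\sigma\rho)\ge\rho\,\Phi(\rho)$ for $1\le\rho\le L/(2\sigma)$;
\item[(S3)] from every node $x_0$ there is a distribution on lazy walks $x_0,\dots,x_L$ with $\Pr[x_\ell=y]\le K/\Phi(\ell)$ for all nodes $y$ and all $1\le\ell\le L$.
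\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:speed}
Let $G$ be $(\sigma,L)$-spreading with a constant $K$, where $\sigma\ge1$, $\omega(1)\le L\le n$ and $M\ge2L$. Every query-bounded hybrid algorithm that simulates \texttt{Hash-Layers} on $G$ with probability at least $1/2$ takes $\Omega(\min\{L,\ M/(\sigma\log n)\})$ rounds.
\end{lemma}

\begin{proof}
Put $c_1:=9(4c_0+1)K^2$, $\mu:=c_1\log n$ and $\sigma':=2\mu\sigma$. We may assume $t\le L/c_1$. Fix coins for which the success probability is at least $1/2$, and a successful execution in which all conclusions of Lemma~\ref{lem:compress} hold. We show that
\begin{equation}\label{eq:speed}
i\ \le\ \sigma'\,\theta((v,i))+L\qquad\text{for every item }(v,i).
\end{equation}
Taking $i=M$ then gives $t\ge M/(2\sigma')$, which proves the lemma.

Let $(v,i)$ violate \eqref{eq:speed} with $i$ minimal, and let $(u,\theta)$ be a first step that evaluates it. Then $i>\sigma'\theta+L$. By minimality, every item $z$ of layer $i-\ell$, for $1\le\ell\le L$, satisfies
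\begin{equation}\label{eq:recent}
\theta(z)\ \ge\ (i-\ell-L)/\sigma'\ >\ \theta-\ell/\sigma' .
\end{equation}
Draw a walk from $x_0=v$ as in (S3), and let $z_\ell:=(x_\ell,i-\ell)$. We bound the probability that the cone of $(u,\theta)$ imports some $z_\ell$.

For $\ell\le\sigma'$, inequality \eqref{eq:recent} gives $\theta(z_\ell)\ge\theta$. By Lemma~\ref{lem:compress}(a) with $\Delta=0$, no such item is imported. Split the other values of $\ell$ into the ranges $\mu\sigma\Delta<\ell\le2\mu\sigma\Delta$, for $\Delta=2,4,8,\dots$. At most $\log n$ ranges occur, and each has $\Delta<L/(\mu\sigma)\le L/(2\sigma)$.

By \eqref{eq:recent}, Lemma~\ref{lem:compress}(a) and (S1), the layers of one range contain at most $4c_0K\Delta\Phi(\Delta)$ imported items in total. By (S3) and (S2), the walk meets any one of them with probability at most
\[
\frac{K}{\Phi(\mu\sigma\Delta)}\ \le\ \frac{K}{\mu\,\Phi(\sigma\Delta)}\ \le\ \frac{K}{\mu\Delta\,\Phi(\Delta)} .
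\]
So the walk meets an imported item with probability at most $4c_0K^2\log n/\mu<1/2$.

The cone evaluates $z_0$, and $z_\ell$ is a predecessor of $z_{\ell-1}$. If no $z_\ell$ is imported, the cone therefore evaluates all of them. Let $J$ count the indices $L/2<\ell\le L$ for which the cone evaluates $z_\ell$. We have shown that $\mathbb{E}[J]\ge L/4$.

On the other hand, these layers contain at most $L|B(u,t)|$ items whose node is in $B(u,t)$. By Lemma~\ref{lem:compress}(b), the cone evaluates at most $4c_0t|B(u,t)|$ other items. As $t\le L/c_1$, this makes at most $(4c_0+1)LK\Phi(L/c_1)$ evaluated items. The walk meets each with probability at most $K/\Phi(L/2)\le2K/(c_1\Phi(L/c_1))$. Hence $\mathbb{E}[J]\le2L/9$, a contradiction.
\end{proof}

It remains to construct spreading graphs with few nodes. In the following graph, a step in direction $i\ge2$ costs about $\sigma^i$ hops.

\begin{lemma}\label{lem:wall}
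Let $d\ge1$ and $\sigma\ge2$ be integers, and let $L\le2\sigma^{d+1}$ be a positive multiple of $2\sigma^d$. There is a connected graph with $L\prod_{i=2}^d(L/\sigma^i)$ nodes and maximum degree at most $d+1$ that is $(\sigma,L)$-spreading, with a constant depending only on $d$.
\end{lemma}

\begin{proof}
The nodes are the tuples $(p,y_2,\dots,y_d)$ with $p\in\mathbb{Z}_L$ and $y_i\in\mathbb{Z}_{L/\sigma^i}$. All these moduli are even. Every node has an edge that increases $p$ by one. If $p=k\sigma^i$ and $y_i\equiv k\pmod2$, it also has an \emph{$i$-edge} that increases $y_i$ by one. For a fixed $p$, the $i$-edges form a matching, which gives the degree bound. Whatever the value of $y_i$, one of any two consecutive multiples of $\sigma^i$ allows it to increase. In particular, the graph is connected. Let
\[
\Phi(\rho):=\rho\prod_{i=2}^d\max\{1,\rho/\sigma^i\}.
\]

\emph{(S1).} On a walk, successive $i$-edges with the same value of $p$ only switch $y_i$ between two adjacent values. Between $i$-edges with different values of $p$, the walk takes at least $\sigma^i$ hops. So $\rho$ hops change $y_i$ by at most $\rho/\sigma^i+1$, and a ball of radius $\rho$ has at most $(2\rho+1)\prod_{i=2}^d(2\rho/\sigma^i+3)\le5^d\Phi(\rho)$ nodes.

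\emph{(S2).} The first inequality is clear. For $\rho\le L/(2\sigma)\le\sigma^d$, the product telescopes:
\[
\frac{\Phi(\sigma\rho)}{\Phi(\rho)}=\sigma\cdot\frac{\max\{1,\rho/\sigma\}}{\max\{1,\rho/\sigma^d\}}=\max\{\sigma,\rho\}.
\]

\emph{(S3).} Choose independent uniform $\beta_1,\dots,\beta_d\in[0,1]$. The walk proceeds in stages of $d$ lazy hops, one for each coordinate. The first hop of each stage is used so that, after $\nu$ stages, $p$ has advanced by $\lfloor(1+\beta_1)\nu/2\rfloor$. For each $i\ge2$, divide the successive new values of $p$ into groups of $2\sigma^i$. The walk increases $y_i$ once during group $g$ if $\lfloor\beta_ig\rfloor>\lfloor\beta_i(g-1)\rfloor$, and leaves it unchanged otherwise. This is possible because a group contains two consecutive multiples of $\sigma^i$.

After $\ell$ lazy hops, let $\nu:=\lfloor\ell/d\rfloor$, and let $a$ be the total advance of $p$. Then $|a-(1+\beta_1)\nu/2|\le1$. So $a$ takes each value with probability $O(1/\ell)$, and always $a\ge\ell/(2d)-2$. Now condition on $\beta_1$. The advances of the $y_i$ are independent, and the $i$-th is within $2$ of $\beta_i\lfloor a/(2\sigma^i)\rfloor$. It therefore takes each value with probability $O(\min\{1,\sigma^i/\ell\})$. No advance exceeds its modulus, so at most $2^d$ vectors of advances lead to the same node. Multiplying the bounds gives $\Pr[x_\ell=y]=O(1/\Phi(\ell))$.
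\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{(i)} Let $t_0:=n^{\psi(\tau)}$, $\sigma_0:=n^\tau/t_0$ and $\sigma:=\lceil\sigma_0\rceil$. Let $d$ be the largest integer with $2\sigma^d\le t_0$. By Lemma~\ref{lem:psi}, $1\le d\le8/\tau^2$. Let $L$ be the largest multiple of $2\sigma^d$ that is at most $t_0$. Then $t_0/2\le L\le t_0<2\sigma^{d+1}$.

By Lemma~\ref{lem:psi}(b), the graph of Lemma~\ref{lem:wall} has at most $n$ nodes. It has at least $L=n^{\Omega(1)}$ nodes, so its message sizes and capacities are those of an $n$-node network up to constants. We have $M=\Theta(\sigma L/\log n)\ge2L$. Lemma~\ref{lem:speed} gives $t=\Omega(L/\log^2n)$.

\emph{(ii)} Let $\sigma:=\lfloor T^{1/(d+2)}\rfloor$, $L:=\sigma^{d+1}$ and $\Phi(\rho):=\rho^d$. The bound on $\tau$ ensures that $L$ is at most the side length $n^{1/d}$. Conditions (S1) and (S2) are immediate. For (S3), use stages of $d$ lazy hops, and let coordinate $i$ have advanced by $\lfloor\beta_i\nu\rfloor$ after $\nu$ stages, with independent uniform $\beta_i\in[0,1]$. After $\ell$ lazy hops the coordinates are independent, and each takes any value with probability $O(1/\ell)$. Again $M=\Theta(\sigma L/\log n)\ge2L$, and Lemma~\ref{lem:speed} gives $t=\Omega(L/\log^2n)$.
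\end{proof}

\appendix

\section{Properties of the Exponent}\label{apx:psi}

\begin{lemma}\label{lem:psi}
Fix $0<\tau\le3/2$. Let $t_0:=n^{\psi(\tau)}$, $\sigma_0:=n^\tau/t_0$ and
\[
F_d:=t_0\prod_{i=2}^d\frac{t_0}{\sigma_0^i}=\frac{t_0^d}{\sigma_0^{(d^2+d-2)/2}} .
\]
Then (a) $\sigma_0\ge n^{\tau^2/8}$ and $t_0\ge\sigma_0^2$; (b) $F_d\le n$ for all $d\ge1$; and (c) for some constant $d\ge2$, we have $F_d=n$ and $t_0\ge\sigma_0^d$.
\end{lemma}

\begin{proof}
Let $e_d:=2(d\tau-1)/(d^2+3d-2)$. For $d=\lceil2/\tau\rceil$ we have $e_d\ge\tau/(d+3)\ge\tau^2/(2+4\tau)\ge\tau^2/8$. Since $e_d\to0$, the maximum in \eqref{eq:psi} is attained, and $\sigma_0=n^{\max_de_d}$. From $1\ge2\tau/3$ we get
\[
e_d\ \le\ \tau\cdot\frac{2d-4/3}{d^2+3d-2}\ \le\ \frac{\tau}{3},
\]
where the last inequality is equivalent to $(d-1)(d-2)\ge0$. Thus $\sigma_0^3\le n^\tau=\sigma_0t_0$, which proves (a).

We have $F_d=n^{d\tau}/\sigma_0^{(d^2+3d-2)/2}$. So $F_d\le n$ is equivalent to $n^{e_d}\le\sigma_0$, with equality exactly for the maximizers. This proves (b). By (a), $F_2\ge F_1$, so some maximizer has $d\ge2$. For it, $t_0/\sigma_0^d=F_d/F_{d-1}\ge1$, which proves (c).
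\end{proof}

\end{document}
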